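\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\nm}[1]{[\![#1]\!]}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\alg}{Overlap-Local-SGD}

\title{Momentum Above One: A Critically Damped Anchor\\ to Suppress Model Drift in Overlap-Local-SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
{\alg} hides communication delay by pulling local models towards a stale anchor. Its known non-convex guarantee, for $m$ nodes and $K$ iterations, is $O(1/\sqrt{mK})+O(1/K)$ and needs uniformly bounded gradient heterogeneity. We show that staleness makes the anchor momentum a second-order recursion, which can be stable for momentum factors up to $2$. With this recursion critically damped, the same algorithm converges at rate $O(1/\sqrt{mK})+O(1/K^3)$, and for large $K$ the heterogeneity assumption can be dropped. We also prove matching lower bounds. After $R$ rounds, the optimally tuned drift term is $\Theta(R^{-6/7})$ with bounded heterogeneity and $\Theta(R^{-3/4})$ without it. For momentum factors in $[0,1]$ it is $\Theta(R^{-2/3})$ and $\Theta(R^{-1/2})$. Finally, we determine both exponents for an anchor that stores any fixed number of its past increments, and show that they tend to $1$.
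\end{abstract}

\section{Introduction}
In distributed stochastic gradient descent (SGD), exchanging models can take longer than computing gradients. Local SGD \cite{stich,coop} lowers this cost by averaging only once every $\tau$ steps. {\alg}, due to Wang, Liang and Joshi \cite{overlap}, also moves the averaging into the background. Each node mixes its model with an anchor that was synchronized during the latest round of computation.

The price is that the local models drift apart. Let $\sigma^2$ bound the gradient noise, let $\kappa^2$ bound the gradient heterogeneity everywhere, and put $\zeta^2=\kappa^2+\sigma^2/\tau$. For $L$-smooth objectives with initial gap $\Delta$ and a fixed pullback parameter, Theorem~1 of \cite{overlap} bounds the average squared gradient norm by
\begin{equation}\label{eq:old}
O\Big(\frac{L\Delta+\sigma^2}{\sqrt{mK}}+\zeta^2\,\frac{m\tau^2}{K}\Big)\qquad\text{for } K\gtrsim m\tau^2 .
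\end{equation}
The first term is the linear speedup in $m$. It dominates once $K\gtrsim m^3\tau^4$. The experiments in \cite{overlap} apply momentum to the anchor, but the theorem does not cover it.

In this paper we show that anchor momentum changes the order of the drift term. With a momentum factor slightly below $2$, the small quantity $m\tau^2/K$ in \eqref{eq:old} is replaced by its \emph{cube}, and linear speedup begins at $K\gtrsim m^{7/5}\tau^{12/5}$. Once $K\ge m^2\tau^3$, the same bound holds with $\kappa$ measured \emph{at the initial point only}. The update rule and the communication pattern are unchanged. Our lower bounds show that these rates cannot be improved by any stable constant parameters, and that neither gain is available with a momentum factor in $[0,1]$. Table~\ref{tab:rates} lists the exact rates, including those of an extension with longer anchor memory.

\begin{table}[t]
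\centering
\begin{tabular}{lcc}\toprule
Anchor update & Bounded heterogeneity & No uniform bound\\\midrule
No momentum, upper bound from the proof in \cite{overlap} & $O(R^{-2/3})$ & not covered\\
Momentum factor in $[0,1]$ & $\Theta(R^{-2/3})$ & $\Theta(R^{-1/2})$\\
Momentum factor in $[0,2]$ & $\Theta(R^{-6/7})$ & $\Theta(R^{-3/4})$\\
$q$ stored increments, $p=2\lceil q/2\rceil$ & $\Theta\big(R^{-\frac{2p+2}{2p+3}}\big)$ & $\Theta\big(R^{-\frac{p+1}{p+2}}\big)$\\\bottomrule
\end{tabular}
\caption{The term added to $\sqrt{L\Delta\sigma^2/(mK)}$ in the optimally tuned worst-case error after $R=K/\tau$ rounds, for fixed $L,\Delta,\zeta>0$. The last three rows are proved here.}
\label{tab:rates}
\end{table}

\section{Proposed Algorithm}
\textbf{Preliminaries.} There are $m$ nodes, and the objective is $F=\frac1m\sum_{i=1}^mF_i$. At step $k$, node $i$ computes a stochastic gradient $g_k^{(i)}$ of $F_i$ at its model $x_k^{(i)}$. Samples are independent across nodes and steps. A bar denotes the average over nodes. We run $K=R\tau$ steps. Round $r$ consists of the steps $I_r=\{r\tau,\dots,r\tau+\tau-1\}$, and $r(k)=\lfloor k/\tau\rfloor$.

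\textbf{\alg.} Let $Z_r$ be the anchor of round $r$. All models start at $x_0^{(i)}=Z_0=x_0$. Fix a learning rate $\gamma>0$ and a pullback parameter $\alpha\in[0,1]$, and write $a=1-\alpha$. For $k\in I_r$,
\begin{equation}\label{eq:local}
x_{k+1}^{(i)}=\begin{cases}a\,(x_k^{(i)}-\gamma g_k^{(i)})+\alpha Z_r&\text{if $k$ is the last step of }I_r,\\ x_k^{(i)}-\gamma g_k^{(i)}&\text{otherwise.}\end{cases}
\end{equation}
The average $X_r=\bar x_{r\tau}$ is communicated while round $r$ is being computed. Without momentum, $Z_r=X_r$.

\textbf{Momentum Variant.} Let $V_r=Z_r-Z_{r-1}$ for $r\ge1$, and $V_r=0$ for $r\le0$. Anchor momentum of depth $q$ is the rule
\begin{equation}\label{eq:anchor}
Z_{r}=X_{r}+\beta_1V_{r-1}+\dots+\beta_qV_{r-q}.
\end{equation}
For $q=1$ and $\beta=\beta_1$ this reads $V_{r+1}=\beta V_r+X_{r+1}-Z_r$, which is exactly the anchor momentum of \cite{overlap}. Depth $q>1$ is our extension. It costs memory but no extra communication. Local steps are plain SGD steps throughout.

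\textbf{Generating-Function Form.} Let $G_r=\gamma\sum_{k\in I_r}\bar g_k$. Define the formal series $\hat G=\sum_rG_rw^r$, $\hat X=\sum_r(X_r-x_0)w^r$ and $\hat Z=\sum_r(Z_r-x_0)w^r$, and the polynomials
\[
B(w)=\sum_{j=1}^q\beta_jw^j,\qquad P(w)=1-(1-aw)B(w).
\]
Averaging \eqref{eq:local} gives $X_{r+1}=a(X_r-G_r)+\alpha Z_r$, that is, $(1-aw)\hat X=\alpha w\hat Z-aw\hat G$. Rule \eqref{eq:anchor} is the first identity below, and substituting it gives the second:
\begin{equation}\label{eq:gf}
\hat X=\big(1-(1-w)B(w)\big)\hat Z,\qquad (1-w)P(w)\hat Z=-aw\hat G .
\end{equation}
We call the parameters \emph{stable} if $0<\alpha<1$ and $P$ has no zero in the closed unit disc. In that case each $\bar g_k$ eventually moves the anchor by $-\eta\bar g_k$, where
\[
\eta=a\gamma/P(1)>0
\]
is the effective learning rate.

\textbf{Critical Damping.} The drift between nodes scales with $\gamma$, while progress scales with $\eta$. We therefore want $P(1)$ to be small without making the anchor slow to respond. For $q=1$,
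\[
P(w)=1-\beta w+a\beta w^2 .
\]
The quadratic term comes from the stale pullback. A factor $\beta\ge0$ is stable exactly when $\beta\max\{\alpha,1-\alpha\}<1$. For a real number $N\ge1$, let $\lambda=N/(N+1)$. Choosing $\beta=2\lambda$ and $a=\lambda/2$ gives $P(w)=(1-\lambda w)^2$. The anchor then responds within $O(N)$ rounds, and $\eta/\gamma=N(N+1)/2$. A first-order recursion with the same response time amplifies only by $O(N)$.

More generally, for even $p\ge2$ we take $q=p-1$ and
\begin{equation}\label{eq:tuning}
a=\frac\lambda2,\qquad B(w)=2\lambda w\sum_{j=0}^{p/2-1}(1-\lambda w)^{2j}.
\end{equation}
Since $(1-aw)\,2\lambda w=1-(1-\lambda w)^2$, this gives $P(w)=(1-\lambda w)^p$.

\section{Related Works}
The closest work is \cite{overlap}, whose pullback derives from elastic averaging \cite{easgd}. We know of no sharper guarantee for {\alg} than the one proved there, and of none for its anchor momentum. Other ways to overlap local steps with communication include \cite{cocod,oldsgd,loscar,lacco}. For example, \cite{oldsgd} obtains $O(1/\sqrt{mK}+1/K)$ on general graphs, the same order as for Local SGD \cite{koloskova}.

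It is known that outer momentum multiplies the effective learning rate \cite{slowmo,khaled}, and that small local steps with a large outer step reduce drift \cite{scaffold}. We use both ideas. What we add is the extra order of amplification supplied by the stale anchor, and the exact rates that result from it. Our upper bound uses the standard virtual-sequence argument \cite{stich,coop,overlap}. One of our hard instances adapts the piecewise quadratic that Glasgow, Yuan and Ma \cite{glasgow} used for convex Local SGD without momentum.

Other algorithms already avoid the heterogeneity assumption. Mini-batch SGD does so \cite{woodworth} and tolerates a delay of one round \cite{ef}. FedAvg-M \cite{cheng} does so by inserting a global gradient estimate into every local step. Both reach $O(\sqrt{L\Delta\sigma^2/(mK)}+L\Delta/R)$. See also \cite{das} for FedAvg with non-negative local losses. We do not improve on the mini-batch rate. Our results determine how close {\alg} can come to it.

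\section{Convergence Analysis}
Let $F(x_0)-\inf F\le\Delta$, with $L,\Delta>0$. Assumptions 1 to 4 are those of \cite{overlap}.
\begin{enumerate}
\item Every $\nabla F_i$ is $L$-Lipschitz.
\item Given the past, $g_k^{(i)}$ has mean $\nabla F_i(x_k^{(i)})$.
\item Given the past, $\|g_k^{(i)}-\nabla F_i(x_k^{(i)})\|^2$ has mean at most $\sigma^2$.
\item $\frac1m\sum_i\|\nabla F_i(x)-\nabla F(x)\|^2\le\kappa^2$ for all $x$.
\item[$4'$.] The inequality in Assumption 4 holds at $x=x_0$.
\end{enumerate}
Every problem satisfies Assumption $4'$ for some finite $\kappa$. Under either version we write $\zeta^2=\kappa^2+\sigma^2/\tau$. We use the same error measure as \cite{overlap}:
\[
\err=\frac1K\sum_{k=0}^{K-1}\E\|\nabla F(y_k)\|^2,\qquad y_k=(1-\alpha)\bar x_k+\alpha Z_{r(k)} .
\]

\begin{thm}\label{thm:main}
Let Assumptions 1 to 3 hold. Suppose that either Assumption 4 holds and $K\ge m\tau^2$, or Assumption $4'$ holds and $K\ge m^2\tau^3$. Run {\alg} with $q=1$ and
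\[
N=\sqrt{\frac{K}{m\tau^2}},\qquad\beta=\frac{2N}{N+1},\qquad\alpha=1-\frac\beta4,\qquad\gamma=\frac1{40L\tau N^2(N+1)} .
\]
Then
\[
\err\le\frac{320L\Delta+\sigma^2}{\sqrt{mK}}+\zeta^2\Big(\frac{m\tau^2}{K}\Big)^3=O\Big(\frac1{\sqrt{mK}}\Big)+O\Big(\frac1{K^3}\Big).
\]
\end{thm}

As in \cite{overlap}, the parameters do not depend on $\Delta$, $\sigma$ or $\kappa$. The proof in Appendix A gives a bound for every stable choice of pullback and momentum.

We next allow the parameters to depend on all problem constants. Let $\mathcal C$ be the class of problems, in any dimension, with initial gap at most $\Delta$ that satisfy Assumptions 1 to 4. Let $\mathcal C'\supset\mathcal C$ be the class with Assumption $4'$ in place of 4. We consider the following parameter sets $\mathcal P$, each with an associated order $p$:
\begin{itemize}
\item[(i)] $q=1$, $\gamma>0$ and $\alpha,\beta\in[0,1]$, with $p=0$;
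\item[(ii)] a fixed $q\ge1$, $\gamma>0$, $\alpha\in[0,1]$ and $|\beta_j|\le2^{q+1}$, with $p=2\lceil q/2\rceil$.
\end{itemize}
Set (i) contains the algorithm analyzed in \cite{overlap}. Set (ii) contains every stable choice of depth $q$. Indeed, the absolute values of the coefficients of a stable $P$ sum to at most $2^{q+1}$, and $B=(1-P)/(1-aw)$.

\begin{thm}\label{thm:tight}
Let $\mathcal P$ and $p$ be as in (i) or (ii), and put
\[
\Psi_p=\sqrt{\frac{L\Delta\sigma^2}{mK}}+\Big(\frac{L\Delta}{R}\Big)^{\frac{2p+2}{2p+3}}\zeta^{\frac2{2p+3}} .
\]
For $m\ge2$, $\tau\ge2$ and $R\ge R_0$,
\begin{align}
\inf_{\mathcal P}\sup_{\mathcal C}\err&\asymp\min\{L\Delta,\ \Psi_p\}&&\text{if }\zeta^2\ge L\Delta/R,\label{eq:t1}\\
\inf_{\mathcal P}\sup_{\mathcal C'}\err&\asymp\min\big\{L\Delta,\ \Psi_p+L\Delta R^{-\frac{p+1}{p+2}}\big\}&&\text{if }\zeta^2\ge L\Delta/\sqrt R.\label{eq:t2}
\end{align}
Here $R_0$ and the implied constants depend only on $q$. With $L\Delta/R$ added to $\Psi_p$, the upper bounds hold for all $m,\tau,R\ge1$ and all $\zeta\ge0$.
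\end{thm}

For fixed $\zeta>0$, the side conditions hold for all large $R$. For $p=0$, \eqref{eq:t2} contains the term $L\Delta\sqrt{\tau/K}$, which does not decrease with $m$. So Assumption 4 cannot be removed from the theorem of \cite{overlap}, although it can be removed once $\beta>1$ is allowed. An even depth gives the same rate as the odd depth just below it.

The proof is in Appendix B. Its main difficulty is to treat all parameters at once, including oscillating and unstable ones. We do so by summing \eqref{eq:gf} against polynomial weights, which avoids locating the roots of $P$.

Letting the depth grow logarithmically recovers the mini-batch rate, up to a logarithm in the $1/R$ term.

\begin{coro}\label{cor:log}
Let Assumptions 1 to 3 and $4'$ hold, and let $p\ge2$ be even with $2^p\ge R\max\{1,\zeta^2/(L\Delta)\}$. Then \eqref{eq:tuning}, with suitable $N$ and $\gamma$, gives $\err\le161\big(\sqrt{L\Delta\sigma^2/(mK)}+pL\Delta/R\big)$.
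\end{coro}

\section{Conclusions}
The stale anchor of {\alg} raises the order of its momentum recursion by one. Critical damping turns this into a cubed drift term and into linear speedup without bounded heterogeneity. The resulting rates are tight, up to constants, jointly in $L,\Delta,\sigma,\kappa,m,\tau$ and $R$. The lower bounds concern constant parameters, plain local steps and the averaged error $\err$. They do not cover parameter schedules, local momentum or other output rules. We have run no experiments, so the practical value of $\beta>1$ remains to be tested.

\begin{thebibliography}{99}
\bibitem{overlap} J. Wang, H. Liang, G. Joshi. Overlap Local-SGD: An algorithmic approach to hide communication delays in distributed SGD. ICASSP, 2020. arXiv:2002.09539.
\bibitem{stich} S. U. Stich. Local SGD converges fast and communicates little. ICLR, 2019.
\bibitem{coop} J. Wang, G. Joshi. Cooperative SGD: A unified framework for the design and analysis of local-update SGD algorithms. JMLR, 2021.
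\bibitem{easgd} S. Zhang, A. Choromanska, Y. LeCun. Deep learning with elastic averaging SGD. NeurIPS, 2015.
\bibitem{cocod} S. Shen et al. Faster distributed deep net training: Computation and communication decoupled stochastic gradient descent. IJCAI, 2019.
\bibitem{oldsgd} Y. Zhou, S. Pu. Accelerating decentralized optimization via overlapping local steps. arXiv:2601.01493, 2026.
\bibitem{loscar} Y. Maziane, A. Mahran, A. Maranjyan, P. Richt\'arik. LOSCAR-SGD: Local SGD with communication-computation overlap and delay-corrected sparse model averaging. arXiv:2605.20866, 2026.
\bibitem{lacco} D. Kopyshevskiy, B. Th\'erien, N. Pinto, E. Oyallon. LACCO: Local accumulation with computation--communication overlap. arXiv:2611.17991, 2026.
\bibitem{koloskova} A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, S. U. Stich. A unified theory of decentralized SGD with changing topology and local updates. ICML, 2020.
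\bibitem{slowmo} J. Wang, V. Tantia, N. Ballas, M. Rabbat. SlowMo: Improving communication-efficient distributed SGD with slow momentum. ICLR, 2020.
\bibitem{khaled} A. Khaled, S. Kale, A. Douillard, C. Jin, R. Fergus, M. Zaheer. Understanding outer optimizers in Local SGD: Learning rates, momentum, and acceleration. arXiv:2509.10439, 2025.
\bibitem{scaffold} S. P. Karimireddy et al. SCAFFOLD: Stochastic controlled averaging for federated learning. ICML, 2020.
\bibitem{glasgow} M. Glasgow, H. Yuan, T. Ma. Sharp bounds for federated averaging (Local SGD) and continuous perspective. AISTATS, 2022.
\bibitem{woodworth} B. Woodworth, K. K. Patel, N. Srebro. Minibatch vs Local SGD for heterogeneous distributed learning. NeurIPS, 2020.
\bibitem{ef} S. U. Stich, S. P. Karimireddy. The error-feedback framework: SGD with delayed gradients. JMLR, 2020.
\bibitem{cheng} Z. Cheng, X. Huang, P. Wu, K. Yuan. Momentum benefits non-IID federated learning simply and provably. ICLR, 2024.
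\bibitem{das} R. Das et al. Faster non-convex federated learning via global and local momentum. arXiv:2012.04061, 2020.
\end{thebibliography}

\appendix
\section{Proof of Theorem 1}
For stable parameters, define $t_j$, $H$ and $\theta$ by
\[
\sum_{j\ge0}t_jw^j=\frac{1-P(1)w/P(w)}{1-w},\qquad H=\frac1\alpha+\sum_{j\ge0}\max\{|t_j|,t_j^2\},\qquad\theta=\frac{\gamma\tau L}{\alpha}.
\]
Then $t_0=1$. The singularity at $w=1$ is removable, so $t_j$ decays geometrically and $H$ is finite.

\begin{prop}\label{prop:gen}
Let the parameters be stable, with $\theta\le\frac1{10}$ and $\eta\tau LH\le\frac1{10}$. Under Assumptions 1 to 4,
\[
\err\le\frac{4\Delta}{\eta K}+\frac{7\eta L\sigma^2}m+88\,\theta^2\zeta^2 .
\]
If also $\theta\eta LK\le\frac1{10}$, Assumption $4'$ suffices in place of Assumption 4.
\end{prop}

For a random sequence $v=(v_k)_{k<K}$, let $\nm v^2=\frac1K\sum_k\E\|v_k\|^2$. If the sequence has a node index, we average over that too. For a scalar sequence $A$, let $(A*v)_k=\sum_{j<k}A_{r(k)-r(j)}v_j$.

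\begin{lem}\label{lem:conv}
We have $\nm{A*v}\le\tau\|A\|_1\nm v$. If $v$ is a martingale difference sequence whose node-averaged second moments are at most $\nu^2$, then $\nm{A*v}\le\sqrt\tau\|A\|_2\,\nu$.
\end{lem}
\begin{proof}
The matrix of $v\mapsto A*v$ has absolute row and column sums at most $\tau\|A\|_1$, which bounds its operator norm. The second claim follows from orthogonality, since each row has squared norm at most $\tau\|A\|_2^2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:gen}]
All second moments are finite, by induction on $k$. Define
\[
u_k=x_0-\eta\sum_{j<k}\bar g_j,\quad f_k=\frac1m\sum_i\nabla F_i(x_k^{(i)}),\quad\phi=\nm f,\quad D=L\nm{x^{(i)}-u},\quad\nu^2=\frac{\eta L\sigma^2}m .
\]
The sequence $\bar g-f$ is a martingale difference sequence with second moments at most $\sigma^2/m$.

\emph{Descent.} By smoothness,
\[
\E F(u_{k+1})\le\E F(u_k)-\frac\eta2\E\big(\|\nabla F(u_k)\|^2+\|f_k\|^2-\|\nabla F(u_k)-f_k\|^2\big)+\frac{L\eta^2}2\Big(\E\|f_k\|^2+\frac{\sigma^2}m\Big).
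\]
We sum over $k$ and use $\nm{\nabla F(u)-f}\le D$ and $\eta L\le\frac1{10}$. This gives
\begin{equation}\label{eq:descent}
\nm{\nabla F(u)}^2+0.9\,\phi^2\le\frac{2\Delta}{\eta K}+\nu^2+D^2 .
\end{equation}

\emph{Lag of the averaged model.} By \eqref{eq:gf}, $Z_r=x_0-(\eta/\gamma)\sum_{l<r}(1-t_{r-l})G_l$. Hence $Z_{r(k)}-u_k=\eta(t*\bar g)_k$. Now follow the coefficient of $\bar g_j$ in $\bar x_k-u_k$. It equals $\eta-\gamma$ just after local step $j$, and it changes only at pullbacks. Therefore
\[
\bar x-u=A*\bar g,\qquad A_0=\eta-\gamma,\qquad A_{n+1}=aA_n+\alpha\eta t_n .
\]
Likewise $y-u=A'*\bar g$ with $A'_n=A_{n+1}$. Solving the recursion gives $A_n=a^n(\eta-\gamma)+\eta\sum_{l<n}\alpha a^{n-1-l}t_l$. By Young's convolution inequality,
\[
\|A\|_1\le\frac\gamma\alpha+\eta H,\qquad\|A\|_2\le\frac{\gamma+\eta}{\sqrt\alpha}+\eta\|t\|_2\le\frac\gamma{\sqrt\alpha}+\eta\sqrt{2H}.
\]
Applying Lemma \ref{lem:conv} to $f$ and to $\bar g-f$, we obtain
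\begin{equation}\label{eq:lag}
e:=L\max\{\nm{\bar x-u},\nm{y-u}\}\le0.2\,\phi+\theta\zeta+0.45\,\nu .
\end{equation}

\emph{Drift between nodes.} By \eqref{eq:local}, $x_k^{(i)}-\bar x_k=-\gamma\sum_{j<k}a^{r(k)-r(j)}(g_j^{(i)}-\bar g_j)$. Let $\bar\kappa=\nm{\nabla F_i(u)-\nabla F(u)}$. Subtracting the node average is an orthogonal projection. So $\nm{\nabla F_i(x^{(i)})-f}\le\bar\kappa+D$, and the centered noise has node-averaged second moment at most $\sigma^2$. Lemma \ref{lem:conv} gives
\begin{equation}\label{eq:drift}
D\le e+L\nm{x^{(i)}-\bar x}\le e+\theta(\bar\kappa+D)+\theta\sigma/\sqrt\tau .
\end{equation}
Under Assumption 4, $\bar\kappa\le\kappa$. Under Assumption $4'$, the same projection argument and Lemma \ref{lem:conv} give
\[
\bar\kappa\le\kappa+L\nm{u-x_0}\le\kappa+\eta LK\phi+\sqrt{\eta LK}\,\nu .
\]
In this second case we have assumed $\theta\eta LK\le\frac1{10}$. So in both cases $\theta\bar\kappa\le\theta\kappa+0.1\,\phi+0.1\,\nu$.

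\emph{Combining the bounds.} Since $\kappa+\sigma/\sqrt\tau\le\sqrt2\,\zeta$, inequalities \eqref{eq:lag} and \eqref{eq:drift} give $0.9D\le0.3\phi+0.55\nu+2.42\theta\zeta$. Thus both $D$ and $e$ are at most $\phi/3+0.62\nu+2.7\theta\zeta$, and
\[
\max\{D^2,e^2\}\le\phi^2/3+1.2\,\nu^2+22\,\theta^2\zeta^2 .
\]
By \eqref{eq:descent},
\[
\err\le2\nm{\nabla F(u)}^2+2e^2\le\frac{4\Delta}{\eta K}+2\nu^2+2D^2+2e^2-1.8\,\phi^2\le\frac{4\Delta}{\eta K}+7\nu^2+88\,\theta^2\zeta^2.\qedhere
\]
\end{proof}

\textbf{Tuned parameters.} Fix an even $p\ge0$ and a real $N\ge1$. Put $\hat p=\max\{p,1\}$, and choose $\gamma$ so that $\eta=1/(40L\tau\hat pN)$.

For $p=0$, take $\alpha=\frac12$ and $B=0$. Then $H=3$ and $\eta/\gamma=\frac12$.

For $p\ge2$, use \eqref{eq:tuning}. Then $\alpha\ge\frac12$ and $\eta/\gamma=\frac\lambda2(N+1)^p\ge\frac14(N+1)^p$. Moreover, $P(1)w/P(w)$ is the probability generating function of $T=1+T_1+\dots+T_p$, where the $T_j$ are independent geometric variables on $\{0,1,\dots\}$ with mean $N$. So $t_j=\Pr(T>j)$, and $H=1/\alpha+\E T\le3+pN\le2.5\,pN$.

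In both cases $\eta\tau LH\le\frac1{10}$ and $\theta\le1/(10N(N+1)^p)$. Proposition \ref{prop:gen} yields
\begin{equation}\label{eq:tuned}
\err\le\frac{160\,\hat pN\,L\Delta}R+\frac{\sigma^2}{m\tau\hat pN}+\frac{\zeta^2}{N^2(N+1)^{2p}} .
\end{equation}
This holds under Assumption 4. It also holds under Assumption $4'$ when $N^2(N+1)^p\ge R$, because then $\theta\eta LK\le\frac1{10}$.

Theorem \ref{thm:main} is \eqref{eq:tuned} with $p=2$ and $N=\sqrt{K/(m\tau^2)}$. Here $K\ge m\tau^2$ means $N\ge1$, and $K\ge m^2\tau^3$ means $N^4\ge R$.

Corollary \ref{cor:log} is \eqref{eq:tuned} with $N=\max\{1,p^{-1}\sqrt{\sigma^2R/(m\tau L\Delta)}\}$. Its condition on $p$ gives $(N+1)^p\ge R$ and makes the last term at most $L\Delta/R$. \qed

\section{Proof of Theorem 2}
Write $\delta=L\Delta/R$.

\textbf{Upper bounds.} In \eqref{eq:tuned}, let $N$ be the largest of $1$, $\sqrt{\sigma^2/(m\tau\delta)}$ and $(\zeta^2/\delta)^{1/(2p+3)}$. For $\mathcal C'$, also include $R^{1/(p+2)}$ in this maximum. The tuned parameters lie in $\mathcal P$, with $\beta_q=0$ if $q$ is even. Each term of \eqref{eq:tuned} is $O(\delta N)$, which is the claimed bound with $\delta$ added. If $\zeta^2\ge\delta$, then $\delta\le\Psi_p$. Finally, $\alpha=1$ gives $y_k=x_0$ for all $k$, so $\err=\|\nabla F(x_0)\|^2\le2L\Delta$.

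\textbf{Setup for the lower bounds.} Fix any parameters in $\mathcal P$. Let $W$ be the supremum of $\err$ over $\mathcal C$ when proving \eqref{eq:t1}, and over $\mathcal C'$ when proving \eqref{eq:t2}. Steps 1 to 4 use problems in $\mathcal C$ and apply in both cases. The letters $c,C$ denote positive constants that depend only on $q$.

We first fix a small $\epsilon=\epsilon(q)$, then a large $C_1\ge80/\epsilon^2$, and set
\[
N=\lceil C_1(1+W/\delta)\rceil .
\]
If $W>c_0L\Delta$ for a constant $c_0=c_0(q)>0$, there is nothing to prove. So assume $W\le c_0L\Delta$. Then $N/R\le(C_1+1)/R_0+C_1c_0$. We choose $c_0<1/60$ and $R_0$ last, so $N/R$ may be assumed smaller than any prescribed constant. We have $a>0$, since for $a=0$ the objective $Lx^2/2$ with gap $\Delta$ gives $\err=2L\Delta$.

Angle brackets $\av\cdot$ denote an average over $0\le r<R$ or over $0\le k<K$. For any one coordinate of a problem, let $J_r=\gamma\sum_{k\in I_r}|\E\bar g_k|$. For $k\in I_r$ we have $X_{r+1}=y_k-a\gamma\sum_{j\in I_r,\,j\ge k}\bar g_j$. Hence
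\begin{equation}\label{eq:J}
|\E G_r|\le J_r,\qquad|\E(\bar x_k-X_r)|\le J_r,\qquad|\E(y_k-X_{r+1})|\le J_r .
\end{equation}

\textbf{Step 1: Large learning rates fail.} Suppose $\gamma L\ge20$, and let $n=\lfloor\gamma L/(6\pi)\rfloor\ge1$. Arrange $\{0,\dots,\tau-1\}$ in a cycle that goes up through the even numbers and down through the odd ones. Let $j^+$ be the successor of $j$, so $1\le|j-j^+|\le2$. Put $\chi_{nj}=j-j^+$ for $0\le j<\tau$, and $\chi_l=1$ for all other integers $l$. Define
\[
\Phi(u,v)=\chi_l(1+\sin u)+\sin u\sin v\qquad\text{for }u\in[2\pi l-\tfrac\pi2,\ 2\pi l+\tfrac{3\pi}2].
\]
The first summand and its derivative vanish at the endpoints. So $\Phi$ is $3$-smooth, and $|\Phi|\le5$. The gradient $\nabla\Phi(u,0)=(\chi_l\cos u,\sin u)$ has norm at least $1$ for every $u$.

Let $\Lambda=2\pi n/\gamma\in[L/6,L/3]$ and $\rho=\sqrt{10\Lambda/\Delta}$. Take $F_i(x)=\frac\Delta{10}\Phi(\rho x)$, $x_0=0$ and no noise. This problem is in $\mathcal C$. A local step sends $\rho x=(2\pi nj,0)$ to $(2\pi nj^+,0)$. Every node therefore returns to $0$ after $\tau$ steps, and the anchor never moves. All $y_k$ lie on the first axis, so $\err\ge\Lambda\Delta/10\ge L\Delta/60$. This contradicts $W\le c_0L\Delta$.

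From now on, put $\ell=L/20$, so that $\gamma\ell<1$. Define
\[
s=\min\{1,\gamma\tau\ell\},\qquad b=a\big(1-(1-\gamma\ell)^\tau\big)\in(0,as].
\]

\textbf{Step 2: The anchor must respond within $N$ rounds.} In this step, $c$ and $C$ do not depend on $\epsilon$ or $C_1$. Let $d=q+1$, and expand $P(w)=\sum_{j=0}^dP_j(1-w)^j$. Then $|P_j|\le C$ and $\sum_jP_j=P(0)=1$. Let $M(n)=\sum_j|P_j|n^{-j}$, which is non-increasing in $n$. We claim that
\begin{equation}\label{eq:resp}
M(N)\le bN\le asN .
\end{equation}

Identity \eqref{eq:gf} gives $(1-w)P\hat X=-aw(1-(1-w)B)\hat G$. Divide by $(1-w)^{d+2}$ and compare coefficients of $w^n$. For every problem and every $1\le n\le R$,
\begin{equation}\label{eq:sum}
\sum_{r=1}^n\pi_{n-r}(X_r-x_0)=-a\sum_{r=0}^{n-1}\omega_{n-1-r}G_r ,
\end{equation}
where
\[
\pi_l=\sum_{j=0}^dP_j\binom{l+d-j}{d-j},\qquad\Big|\omega_l-\frac{(l+1)^{d+1}}{(d+1)!}\Big|\le C(l+1)^d .
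\]
For $l<n$ we have $|\pi_l|\le n^dM(n)$. For $i=1,\dots,d+1$,
\[
\sum_{l<iN}\pi_l=\sum_jP_j\binom{iN+d-j}{d-j+1}=N^{d+1}\sum_jP_jN^{-j}\Big(\frac{i^{\,d-j+1}}{(d-j+1)!}+O(1/N)\Big).
\]
The matrix $(i^e/e!)_{1\le i,e\le d+1}$ is a rescaled Vandermonde matrix, so it is invertible. As $N\ge C_1$ is large, some $n\in\{N,2N,\dots,(d+1)N\}$ satisfies
\begin{equation}\label{eq:vand}
\Big|\sum_{l<n}\pi_l\Big|\ge cN^{d+1}M(N).
\end{equation}

If $b>\frac12$, then \eqref{eq:resp} holds because $M(N)\le C$ and $N\ge C_1$. Suppose $b\le\frac12$. Take $F_i(x)=\ell x^2/2$, $x_0=\sqrt{2\Delta/\ell}$ and no noise. Then $aG_r=bX_r$, and $|y_k-X_{r+1}|\le b|X_r|$ for $k\in I_r$. Hence $|X_{r+1}|\le\min_{k\in I_r}|y_k|+\frac12|X_r|$. Also $\sum_r\min_{k\in I_r}y_k^2\le RW/\ell^2=10x_0^2W/\delta$. The triangle inequality gives
\begin{equation}\label{eq:l2}
\Big(\sum_{r=0}^RX_r^2\Big)^{1/2}\le2x_0\big(1+\sqrt{10W/\delta}\big)\le\epsilon\sqrt N\,x_0 .
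\end{equation}
Now apply \eqref{eq:sum} with the $n$ from \eqref{eq:vand}, followed by Cauchy--Schwarz:
\[
cN^{d+1}M(N)\,x_0\le\big(n^dM(n)+Cbn^{d+1}\big)\sum_{r\le n}|X_r|\le C\epsilon N^{d+1}\big(M(N)+bN\big)x_0 .
\]
For small $\epsilon$ this gives $M(N)\le\frac12(M(N)+bN)$, which proves \eqref{eq:resp}.

We draw two consequences. The first is
\begin{equation}\label{eq:s}
s\ge\tfrac12N^{-p-1}.
\end{equation}
By \eqref{eq:resp}, it suffices to show $M(N)\ge\frac a2N^{-p}$. There are three cases.
\begin{itemize}
\item In set (i), $M(N)\ge P_0=1-\alpha\beta\ge a$.
\item In set (ii) with $q$ odd, $p=d$, and $\sum_jP_j=1$ gives $M(N)\ge N^{-p}$.
\item In set (ii) with $q$ even, $p=d-1$ and $d$ is odd. Suppose $S=\sum_{j<d}|P_j|<\frac12$, so that $P_d>\frac12$. Let $z=1/a-1\ge0$. The definition of $P$ gives $P(1/a)=1$, whereas the expansion gives $P(1/a)\le S\max\{1,z^d\}-z^d/2<1$. Hence $S\ge\frac12$, and $M(N)\ge\frac12N^{-p}$.
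\end{itemize}

For the second consequence, let $\Omega_r=(1-r/R)^{q+2}$. Take expectations in \eqref{eq:sum} with $n=R$. Use $M(R)\le asN$ and $|(d+1)!\,\omega_{R-1-r}/R^{d+1}-\Omega_r|\le C/R$. Since \eqref{eq:resp} is a property of the parameters, we find for every coordinate of \emph{every} problem that
\begin{equation}\label{eq:test}
\big|\av{\Omega_r\,\E G_r}\big|\le\frac{CN}R\Big(s\,\av{|\E X_{r+1}-x_0|}+\av{J_r}\Big).
\end{equation}
We may assume that the factor $CN/R$ is at most $\epsilon^2$.

\textbf{Step 3: Drift creates bias.} We show that
\begin{equation}\label{eq:bias}
W\ge cs^2\zeta^2 .
\end{equation}
Let $h=\gamma\tau\zeta$ and $\mu=\epsilon s/(\gamma\tau)\le\ell$. On the real line, take $x_0=0$ and
\[
F'(x)=\mu\big(x+\tfrac12\min\{|x|,h\}\big),\qquad F_i(x)=F(x)+\kappa_ix .
\]
Here $\kappa_i=\kappa$ on $\lfloor m/2\rfloor$ nodes, $\kappa_i=-\kappa$ on as many others, and $\kappa_i=0$ on the remaining node if $m$ is odd. The noise variables $\xi_k^{(i)}$ are additive, independent and $\mathcal N(0,\sigma^2)$. The point $0$ minimizes $F$, and $\frac\mu2|x|\le|F'(x)|\le\frac{3\mu}2|x|$. The problem is in $\mathcal C$.

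Let $n=\lfloor\tau/2\rfloor\ge\tau/3$. Fix a node with $|\kappa_i|=\kappa$, and let $k$ be one of the first $n$ steps of a round. Then $k+n$ is in the same round. Put $T_j=\gamma\sum_{l=k}^{k+j-1}(\kappa_i+\xi_l^{(i)})$. With probability at least $0.15$, we have $|T_n|\ge\gamma(n\kappa+\sqrt n\,\sigma)\ge h/3$. By Kolmogorov's maximal inequality, $\max_{j\le n}|T_j|\le5h$ with probability at least $15/16$. So both events hold with probability at least $0.08$.

Suppose both hold and $|x_k^{(i)}|\le h$. Then $x^*=\max_{0\le j\le n}|x_{k+j}^{(i)}|$ satisfies $x^*\le6h+\frac32\epsilon x^*$, so $x^*\le12h$. It follows that $|x_{k+n}^{(i)}-x_k^{(i)}|\ge h/3-18\epsilon h\ge h/4$. Whether or not $|x_k^{(i)}|\le h$, the two events thus imply
\[
\min\{|x_k^{(i)}|,h\}+\min\{|x_{k+n}^{(i)}|,h\}\ge h/4 .
\]
Each round contains $n\ge\tau/3$ disjoint such pairs, and there are at least $2m/3$ such nodes. So in every round the average of $\E\min\{|x_k^{(i)}|,h\}$ over nodes and steps is at least $h/225$.

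By \eqref{eq:J} and $\gamma\tau\mu=\epsilon s$, we get
\[
\E G_r\ge\epsilon s\big(h/450-|\E X_r|-J_r\big),\qquad J_r\le\epsilon s\big(|\E X_r|+J_r+h\big).
\]
Let $U=\av{|\E X_{r+1}|}$. Since $X_0=0$, we have $\av{|\E X_r|}\le U$, and hence $\av{J_r}\le2\epsilon s(U+h)$. Also $0\le\Omega_r\le1$ and $\av{\Omega_r}\ge1/(q+3)$. Dividing \eqref{eq:test} by $\epsilon s$ gives
\[
\frac h{450(q+3)}-U-2\epsilon(U+h)\le\epsilon\big(U+2\epsilon(U+h)\big).
\]
For small $\epsilon$, this forces $U\ge h/(500(q+3))$. By \eqref{eq:J}, $\av{|\E y_k|}\ge U-2\epsilon(U+h)\ge ch$. Jensen's inequality gives $W\ge(\mu ch/2)^2$. As $\mu h=\epsilon s\zeta$, this proves \eqref{eq:bias}.

\textbf{Step 4: A fast response transmits noise.} We show that
\begin{equation}\label{eq:noise}
W\ge\frac{c\,\sigma^2}{m\tau N}.
\end{equation}
If $b>\frac12$, then $s>\frac12$, and this follows from \eqref{eq:bias}. Suppose $b\le\frac12$. Take $F_i(x)=\ell x^2/2$, start at $0$, and add independent $\mathcal N(0,\sigma^2)$ noise. Then $aG_r=b(X_r+\nu_r)$, where $\ell\nu_r$ is a fixed convex combination of the $m\tau$ noise variables of round $r$. The $\nu_r$ are independent and centered, with variance at least $\sigma^2/(\ell^2m\tau)$.

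Fix an offset $0\le t<\tau$. Let $\varrho_j$ be the value of $y_{j\tau+t}/x_0$ in the noiseless run of Step 2. The map from $(\nu_r)$ to $(X_r,Z_r)$ is linear and time-invariant. For the input $\nu_r\equiv1$, the pair $(X_r+1,Z_r+1)$ is that noiseless run divided by its starting point. Therefore
\[
\E[\,y_{r\tau+t}\mid\text{rounds before }r\,]=a(1-\gamma\ell)^tX_r+\alpha Z_r=\sum_{j=1}^r(\varrho_j-\varrho_{j-1})\,\nu_{r-j}.
\]
We have $\varrho_0\ge1-b\ge\frac12$. In the noiseless run, $|y_{j\tau+t}|\le|X_j|+|X_{j+1}|$, so \eqref{eq:l2} gives $\sum_{j<N}\varrho_j^2\le4\epsilon^2N$. Hence some $j<N$ has $|\varrho_j|\le2\epsilon\le\frac14$. By Cauchy--Schwarz, $\sum_{j=1}^N(\varrho_j-\varrho_{j-1})^2\ge1/(16N)$. So in the noisy run, $\ell^2\E y_k^2\ge\sigma^2/(16m\tau N)$ whenever $r(k)\ge N$. Since $N\le R/2$, \eqref{eq:noise} follows.

\textbf{Proof of \eqref{eq:t1}.} By \eqref{eq:s} and \eqref{eq:bias}, $W\ge c\zeta^2N^{-2p-2}$. We claim that
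\begin{equation}\label{eq:N}
N\le CW/\delta .
\end{equation}
If $W\ge\delta$, this follows from the definition of $N$. Otherwise $N\le2C_1+1$, so $W\ge c\zeta^2\ge c\delta$, and it follows again. Substituting \eqref{eq:N} into the bound just obtained and into \eqref{eq:noise} gives
\[
W^{2p+3}\ge c\,\zeta^2\delta^{2p+2},\qquad W^2\ge c\,\delta\sigma^2/(m\tau).
\]
Thus $W\ge c\Psi_p$. This conclusion and \eqref{eq:N} hold for both $\mathcal C$ and $\mathcal C'$.

\textbf{Step 5: Unbounded heterogeneity.} For \eqref{eq:t2}, it remains to show $W\ge cL\Delta R^{-(p+1)/(p+2)}$ over $\mathcal C'$. If $\gamma\tau\ell>1$, then $s=1$, and \eqref{eq:bias} gives $W\ge c\zeta^2\ge cL\Delta/\sqrt R$, which suffices. So let $s=\gamma\tau\ell$. We will prove
\begin{equation}\label{eq:goal}
N\ge csR .
\end{equation}
Together with \eqref{eq:s} this gives $N^{p+2}\ge cR$, and then \eqref{eq:N} gives the required bound.

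Let $S=\sum_{n<R}a^n\ge1$, $\rho=\ell\sqrt{\epsilon/S}$, $\mu=\epsilon s\ell$ and $u_*=\sqrt{2\Delta/\mu}$. Choose unit vectors $e_1,\dots,e_m\in\mathbb R^2$ that sum to zero. On $\mathbb R\times\mathbb R^2$, take
\[
F_i(u,v)=\frac\mu2(u-u_*)^2-\rho\,u\,e_i^\top v,
\]
with $x_0=0$ and no noise. Each $F_i$ is $(\mu+\rho)$-smooth, and all gradients agree at $x_0$. The average $F=\frac\mu2(u-u_*)^2$ has gap $\Delta$. So the problem is in $\mathcal C'$.

By induction, $x_k^{(i)}=(u_k,v_ke_i)$ for scalars $u_k,v_k$, and the anchor has second component zero. Moreover $v_k=\gamma\rho\sum_{j<k}a^{r(k)-r(j)}u_j$. Define
\[
(\mathcal Tu)_k=\frac1{\tau S}\sum_{j<k}a^{r(k)-r(j)}u_j .
\]
The matrix $\mathcal T$ is non-negative, with row and column sums at most $1$. From here on we consider only first coordinates. Put $\psi_k=u_k-u_*$. Since $\gamma\rho^2\tau S=\mu$ and $\gamma\tau\mu=\epsilon s^2$,
\begin{equation}\label{eq:g5}
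\bar g=\mu\,(\psi-\mathcal T\psi-u_*\mathcal T\mathbf 1),\qquad\av{J_r}\le\epsilon s^2\big(2\av{|\psi_k|}+u_*\big).
\end{equation}

If $W>\epsilon^2\mu^2u_*^2=2\epsilon^3s\ell\Delta$, then \eqref{eq:goal} follows from $N\ge W/\delta$. Otherwise $\av{|y_k-u_*|}\le\epsilon u_*$. By \eqref{eq:J},
\[
\av{|X_{r+1}-u_*|}\le\epsilon u_*+\av{J_r},\qquad\av{|\psi_k|}\le u_*/R+\epsilon u_*+2\av{J_r}.
\]
With \eqref{eq:g5} and $1/R\le\epsilon\le1/20$, these give
\[
\av{|\psi_k|}\le5\epsilon u_*,\qquad\av{J_r}\le2\epsilon s^2u_*,\qquad\av{|X_{r+1}|}\le2u_* .
\]
Because $\tau\ge2$ and $a^n$ is non-increasing, the average of $(\mathcal T\mathbf 1)_k$ over round $r$ is
\[
\frac1S\Big(\frac{\tau-1}{2\tau}+\sum_{n=1}^ra^n\Big)\ge\frac1{4S}\sum_{n=0}^ra^n\ge\frac{r+1}{4R}.
\]
Hence $\av{\Omega_{r(k)}(\mathcal T\mathbf 1)_k}\ge c_1:=\frac14\int_0^1x(1-x)^{q+2}\,dx$. By \eqref{eq:g5}, $\av{\Omega_rG_r}\le-\epsilon s^2u_*(c_1-10\epsilon)$. For $\epsilon\le c_1/20$, inequality \eqref{eq:test} now gives
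\[
\tfrac12c_1\epsilon s^2u_*\le\frac{CN}R\cdot4su_* .
\]
This is \eqref{eq:goal}, and Theorem \ref{thm:tight} follows. \qed

\end{document}
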